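# A Resampling Proof of the Regret Bound for Active Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic contextual linear bandits, a learner who chooses which contexts to observe may need fewer samples to find a good policy. Brunskill, Karmarkar and Li (2026) quantify this with an instance-dependent regret bound for a polynomial-time algorithm. Their proof relies on a matrix Hoeffding inequality and on martingale confidence bounds. We give a short proof for the same algorithm that imports no concentration theorem. The main step resamples the data and evaluates the mean of one random matrix product in two orders. The proof also lowers the required sample budget from $\tilde O(d^2)$ to $20d\log(2d/\delta)$, where $d$ is the dimension and $\delta$ is the failure probability. Our statement restores a ridge bias term missing from one branch of the printed bound. A two-action example shows that the printed bound is false without it when the regularizer is very large.

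## 1 INTRODUCTION

An experimenter often has some control over who takes part in a study. A clinic can recruit particular patients, and a platform can survey particular users. The decision rule learned from the study must nevertheless serve the whole population.

*Stochastic contextual linear bandits* (SCLBs) with *active context sampling* model this situation. The learner picks $T$ context-action pairs and sees a noisy linear reward for each. It then returns a policy, which is judged on contexts drawn from a known distribution. Brunskill, Karmarkar and Li (2026), henceforth BKL, proposed the algorithm Active-SCLB for this problem. Their main result (Theorem 4.3 there) bounds its regret by $\tilde O(\sqrt{\beta\,\mathcal C_{\mathcal B}/T})$ with high probability, once $T$ exceeds a threshold $T_0=\tilde O(d^2)$. Here $\beta$ is a confidence parameter and $\mathcal C_{\mathcal B}\le d$ is the value of an experimental design problem.

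The difficult step is to show that a random dataset is nearly as informative as the design it was drawn from, in all directions at once. BKL deduce this from a matrix concentration theorem whose proof rests on Lieb's concavity theorem. This leads us to ask:

<p align="center"><i>Can the guarantee for Active-SCLB be proved directly, without the theory of matrix concentration?</i></p>

**Our contributions.** We give such a proof, leaving the algorithm unchanged.

- We prove the required covariance bound in a few lines, from Jensen's inequality, Markov's inequality, and the fact that $Q^2\preceq Q$ when $0\preceq Q\preceq I$ (Lemma 3.2).
- We derive the regret bound with explicit constants, no additional logarithmic factor, and $T_0=20d\log(2d/\delta)$ (Theorem 4.2). The only cited result we use is the convergence of the ellipsoid method, which is needed only for the running time.
- We show that the printed bound needs a bias term when the regularizer is very large, and that our term is tight up to a constant on an explicit instance (Lemma 5.2).

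## 2 RELATED WORK

We work in the model of BKL. An instance $\mathcal B=(\mathcal X,\mathcal A,\phi,p,\nu,\theta^\star)$ has finite sets $\mathcal X$ of contexts and $\mathcal A$ of actions. The learner knows the context distribution $p$ and the features $\phi(x,a)\in\mathbb R^d$, which satisfy $0<\|\phi(x,a)\|\le L$. It does not know $\theta^\star\in\mathbb R^d$. Querying $(x,a)$ returns $\phi(x,a)^\top\theta^\star+\eta$, where $\eta\sim\nu$ is fresh independent noise with $\mathbb E e^{s\eta}\le e^{s^2/2}$ for all real $s$. The (simple) regret of a policy $\hat\pi:\mathcal X\to\mathcal A$ is

$$R(\hat\pi)=\mathbb E_{x\sim p}\Big[\max_{a}\phi(x,a)^\top\theta^\star-\phi(x,\hat\pi(x))^\top\theta^\star\Big].$$

Zanette et al. (2021) study this objective when contexts arrive passively. Like BKL, we use their reduction from regret to prediction uncertainty. The design problem, the algorithm, and the smoothing argument in Lemma 4.1(ii) are due to BKL. The determinant argument in Lemma 4.1(i) is that of Kiefer and Wolfowitz (1960). The Gaussian averaging in our noise bound is standard; see Hsu et al. (2012). Shahverdikondori et al. (2026) study active context selection without a shared linear model. We know of no other published proof of BKL's theorem.

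Our Lemma 3.2 is a lower-tail matrix Chernoff bound with weaker constants, so its *statement* is known. The standard proofs use the Golden–Thompson inequality (Ahlswede and Winter, 2002) or Lieb's theorem (Tropp, 2012). Citing that bound would also give $T_0=O(d\log(d/\delta))$, but it would leave the main difficulty inside the citation.

Other routes to covariance bounds use symmetrization and the matrix Khintchine inequality (Tropp, 2016), or PAC-Bayesian smoothing (Oliveira, 2016). One can also combine a scalar Chernoff bound with a net of the sphere, which gives a threshold quadratic in $d$ here. Mourtada and Rosasco (2022) share our aim of avoiding matrix concentration in ridge regression. Their exchangeability argument gives bounds in expectation, with factors of $1+L^2/\lambda$ in our normalization. We need a high-probability bound that remains useful for small $\lambda$.

The closest technique comes from randomized linear solvers. Mean-square decay of a product of *independent* random contractions underlies the analysis of the Kaczmarz method by Strohmer and Vershynin (2009); see also Huang et al. (2020, Theorem 7.1). Gower and Richtárik (2015) compare the mean of such an iteration with its mean square. We apply these ideas to a bootstrap resample (Efron, 1979) of the data, which turns a bound on a product into a bound on a sum. We have not seen this argument elsewhere.

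## 3 APPROACH OVERVIEW

Throughout, fix an instance $\mathcal B$, a regularizer $\lambda>0$, an integer budget $T\ge1$, and $\delta\in(0,1)$.

**Notation.** Let $N=|\mathcal X||\mathcal A|$, and let $\Delta$ be the simplex of distributions on $\mathcal X\times\mathcal A$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. As in BKL, $\tilde O$ suppresses polylogarithmic factors in $d$, $1/\delta$ and $L$. For $M\succ0$, completing the square gives

$$\|v\|_{M^{-1}}^2:=v^\top M^{-1}v=\max_{y\in\mathbb R^d}\big(2y^\top v-y^\top My\big).\tag{1}$$

This quantity is therefore convex and nonincreasing in $M$. For $w\in\Delta$, put

$$H_{x,a}=\frac\lambda T I+\phi(x,a)\phi(x,a)^\top,\qquad \Sigma_w=\sum_{x,a}w(x,a)H_{x,a},$$

$$f(w)=\mathbb E_{x\sim p}\max_a\|\phi(x,a)\|^2_{\Sigma_w^{-1}},\qquad g(w)=\max_{x,a}\|\phi(x,a)\|^2_{\Sigma_w^{-1}},\qquad \mathcal C_{\mathcal B}=\min_{w\in\Delta}f(w).$$

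For a dataset $\mathcal S=((x_t,a_t))_{t=1}^T$, put

$$\phi_t=\phi(x_t,a_t),\qquad\Sigma_{\mathcal S}=\sum_tH_{x_t,a_t}=\lambda I+\sum_t\phi_t\phi_t^\top,\qquad\Gamma(\mathcal S)=\mathbb E_{x\sim p}\max_a\|\phi(x,a)\|^2_{\Sigma_{\mathcal S}^{-1}}.$$

Given rewards $r_t=\phi_t^\top\theta^\star+\eta_t$, the *ridge policy* is $\hat\pi(x)\in\arg\max_a\phi(x,a)^\top\hat\theta$, where $\hat\theta=\Sigma_{\mathcal S}^{-1}\sum_tr_t\phi_t$. We measure its noise and bias by

$$\sigma=\sqrt{\min\{2\log(4N/\delta),\ 2d+4\log(2/\delta)\}},\qquad\rho=\sqrt\lambda\,\|\theta^\star\|.$$

BKL's confidence parameter is

$$\sqrt\beta=2\min\left\{\sqrt{8\log\frac{12T^2N}{\pi^2\delta}},\ \ \sqrt{d\log\frac{2(1+TL^2/\lambda)}{\delta}}+\rho\right\}.\tag{2}$$

Active-SCLB chooses its whole dataset before seeing any reward. We can therefore analyze the noise with the dataset held fixed, which requires no martingale bound.

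**Lemma 3.1 (Regret for a fixed dataset).** *For each fixed $\mathcal S$, with probability at least $1-\delta/2$ the ridge policy satisfies $R(\hat\pi)\le2(\sigma+\rho)\sqrt{\Gamma(\mathcal S)}$.*

It remains to bound $\Gamma(\mathcal S)$ when $\mathcal S$ is sampled from a design $w$. By (1), a lower bound on $\Sigma_{\mathcal S}$ in terms of $\Sigma_w$ is enough. The next lemma supplies it.

**Lemma 3.2 (Lower tail by resampling).** *Let $Z_1,\dots,Z_T$ be i.i.d. symmetric $d\times d$ matrices with $0\preceq Z_t\preceq KI$ and $\mathbb EZ_t=I$. Their average $\bar Z$ satisfies*

$$\mathbb P\{\lambda_{\min}(\bar Z)<1/9\}\le d\,e^{-T/(4K)}.$$

The idea is to draw $T$ indices uniformly *with replacement* and multiply the corresponding contractions $I-Z_t/K$. Given the data, this product has mean exactly $(I-\bar Z/K)^T$. So the product cannot be very small on average if $\bar Z$ has a small eigenvalue.

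On the other hand, we can reveal each $Z_t$ only when its index is first drawn. A new index then shrinks the expected squared Frobenius norm of the product by a factor $1-1/K$, and a repeated index cannot increase it. A constant fraction of the draws are new on average, so the product is small. Appendix A.1 carries out this comparison.

## 4 MAIN RESULT

We recall BKL's algorithm with the smoothing parameter $\alpha=1/2$ used in their theorem. Inequalities between distributions are coordinatewise.

> **Algorithm 1: Active-SCLB (BKL)**
>
> 1. Choose any $q\in\Delta$ with $g(q)\le2d$.
> 2. Choose any $w\in\Delta$ with $w\ge q/2$ and $f(w)\le2\min\{f(u):u\in\Delta,\ u\ge q/2\}$.
> 3. Form $\mathcal S$ from $T$ independent draws from $w$, and query their rewards.
> 4. Return the ridge policy $\hat\pi$.

We need three deterministic facts about the first two lines.

**Lemma 4.1 (Designs).**

*(i) Some $q^\star\in\Delta$ has $g(q^\star)\le d$. In particular, $\mathcal C_{\mathcal B}\le d$.*

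*(ii) Every $w$ allowed by Algorithm 1 has $g(w)\le4d$ and $f(w)\le4\mathcal C_{\mathcal B}$.*

*(iii) Lines 1 and 2 can be carried out in time polynomial in $N$, $d$ and $\log(2+TL^2/\lambda)$.*

These lemmas, all proved in Appendix A, yield the guarantee.

**Theorem 4.2.** *For every instance $\mathcal B$, every $\lambda>0$ and every $\delta\in(0,1)$, the following holds when $T\ge T_0:=20d\log(2d/\delta)$. Algorithm 1 takes polynomial time, and with probability at least $1-\delta$,*

$$R(\hat\pi)\le12(\sigma+\rho)\sqrt{\frac{\mathcal C_{\mathcal B}}T}\le\big(18\sqrt\beta+12\rho\big)\sqrt{\frac{\mathcal C_{\mathcal B}}T}.\tag{3}$$

*Moreover, $\mathcal C_{\mathcal B}\le d$. In particular, if $\rho=\tilde O(\sqrt\beta)$, the regret is $\tilde O(\sqrt{\beta\mathcal C_{\mathcal B}/T})$, and hence $\tilde O(\sqrt{\beta d/T})$.*

*Proof.* The matrices $Z_t=\Sigma_w^{-1/2}H_{x_t,a_t}\Sigma_w^{-1/2}$ are i.i.d. and positive semidefinite, with mean $I$. Since $\Sigma_w\succeq(\lambda/T)I$, Lemma 4.1(ii) gives

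$$\|Z_t\|\le\tfrac\lambda T\|\Sigma_w^{-1}\|+\|\phi_t\|^2_{\Sigma_w^{-1}}\le1+4d\le5d.$$

Their average is $\Sigma_w^{-1/2}\Sigma_{\mathcal S}\Sigma_w^{-1/2}/T$. By Lemma 3.2 with $K=5d$, we have $\Sigma_{\mathcal S}\succeq T\Sigma_w/9$ except with probability at most $de^{-T/(20d)}\le\delta/2$. When this matrix inequality holds,

$$\Gamma(\mathcal S)\le9f(w)/T\le36\,\mathcal C_{\mathcal B}/T.$$

Applying Lemma 3.1 conditionally on $\mathcal S$ and taking a union bound proves the first inequality in (3).

For the second, we compare $\sigma$ with the two entries of the minimum in (2). Since $T\ge2$, we have $12T^2/\pi^2\ge4$, so $\sigma$ is at most the first entry. Since $2d+4\log(2/\delta)\le9d\log(2/\delta)$, it is at most three times the second. Thus $\sigma\le\frac32\sqrt\beta$.

The remaining claims follow from Lemma 4.1(i) and (iii), because Lines 3 and 4 only require sampling, solving a linear system, and comparing inner products. $\square$

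The proof differs from the original in three places.

- **Covariance:** Lemma 3.2 replaces the matrix Hoeffding inequality, and with it Lieb's theorem. No matrix exponential, symmetrization, or net is used.
- **Noise:** Both entries of $\sigma$ come from a single moment generating function estimate, (7) below. This replaces the confidence bounds of Abbasi-Yadkori et al. (2011) and Soare et al. (2014).
- **Computation:** Convexity is immediate from (1), so the design problem need not be rewritten as a semidefinite program.

## 5 PRINTED VS CORRECTED BOUND

BKL state the bound $\tilde O(\sqrt{\beta\mathcal C_{\mathcal B}/T})$ for every $\lambda>0$. Theorem 4.2 gives exactly this bound whenever $\rho=\tilde O(\sqrt\beta)$. The condition is automatic when the second entry attains the minimum in (2), since then $\rho\le\sqrt\beta/2$. Because $\beta\ge1$, it also holds when $\lambda$ and $\|\theta^\star\|$ are $\tilde O(1)$, as BKL assume in their PAC corollary.

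For unrestricted $\lambda$, the printed statement needs a correction. The first entry of (2) comes from a bound for unregularized least squares, and it does not account for ridge bias. The following instance shows that this matters.

**Definition 5.1.** Let $\mathcal B_0$ have dimension $d=2$, a single context $x$, two actions, and zero noise, with

$$\phi(x,1)=(2,1),\qquad\phi(x,2)=(1,0),\qquad\theta^\star=(1,-3/2).$$

The two rewards are $1/2$ and $1$. Heavy regularization makes the ridge policy prefer the longer feature vector, which belongs to the worse action.

**Lemma 5.2.** *Fix $T$ and $\delta$. On $\mathcal B_0$, for all sufficiently large $\lambda$, every dataset of size $T$ gives $R(\hat\pi)=1/2\ge\frac19\rho\sqrt{\mathcal C_{\mathcal B_0}/T}$. However, $\beta\mathcal C_{\mathcal B_0}/T\to0$ as $\lambda\to\infty$.*

The factors suppressed by $\tilde O$ do not depend on $\lambda$, so the printed bound cannot hold for all $\lambda$. The repair is to move $\rho$ outside the minimum in (2). With that definition of $\beta$, the comparison in the proof of Theorem 4.2 gives $\sigma+\rho\le\frac32\sqrt\beta$. Hence $R(\hat\pi)\le18\sqrt{\beta\mathcal C_{\mathcal B}/T}$ with probability at least $1-\delta$, for every $\lambda>0$ and $T\ge T_0$.

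## 6 DISCUSSION

We have proved the guarantee for Active-SCLB from elementary inequalities, with a sample threshold nearly linear in $d$. The resampling argument uses nothing about bandits. It applies to any i.i.d. design with bounded leverage scores for which a constant-factor lower bound on the covariance is enough.

The approach has two limitations. First, its constants are not sharp. We obtain $\Gamma(\mathcal S)\le36\,\mathcal C_{\mathcal B}/T$, whereas BKL obtain $8\,\mathcal C_{\mathcal B}/T$ at their larger threshold. Second, both probabilistic lemmas use the fact that sampling is non-adaptive, so they do not directly cover designs that react to earlier rewards.

## A Omitted proofs

Section A.1 contains the resampling argument. Sections A.2 and A.3 prove the two standard lemmas, and Section A.4 verifies the example.

### A.1 Proof of Lemma 3.2

The hypotheses force $K\ge1$. Put $Q_t=I-Z_t/K$. Its eigenvalues lie in $[0,1]$, so $Q_t^2\preceq Q_t$. Draw $i_1,\dots,i_T$ uniformly from $\{1,\dots,T\}$, independently of each other and of the $Z_t$. Define $P_0=I$ and $P_j=Q_{i_j}P_{j-1}$. Then

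$$\|P_j\|_F^2=\operatorname{tr}(P_{j-1}^\top Q_{i_j}^2P_{j-1})\le\|P_{j-1}\|_F^2-\frac1K\operatorname{tr}(P_{j-1}^\top Z_{i_j}P_{j-1}).\tag{4}$$

**Revealing the data gradually.** Condition on $i_1,\dots,i_{j-1}$ and $Z_{i_1},\dots,Z_{i_{j-1}}$, which determine $P_{j-1}$. At least $T-j+1$ of the matrices $Z_t$ have not been drawn. By independence, each of these still has conditional mean $I$. The others are positive semidefinite. Hence the conditional mean of $Z_{i_j}$ is at least $\frac{T-j+1}{T}I$ in the Loewner order, and (4) gives

$$\mathbb E\|P_j\|_F^2\le\Big(1-\frac{T-j+1}{TK}\Big)\mathbb E\|P_{j-1}\|_F^2.$$

Using $\|P_0\|_F^2=d$, $1-s\le e^{-s}$ and $\sum_{j=1}^T(T-j+1)\ge T^2/2$, we obtain

$$\mathbb E\|P_T\|_F^2\le d\,e^{-T/(2K)}.\tag{5}$$

**Revealing the data first.** Given $Z=(Z_1,\dots,Z_T)$, the factors $Q_{i_j}$ are independent with mean $I-\bar Z/K$. Therefore $\mathbb E[P_T\mid Z]=(I-\bar Z/K)^T$, the $T$-th power of a symmetric matrix. Writing $\mu=\lambda_{\min}(\bar Z)$, this power has $(1-\mu/K)^T$ as an eigenvalue. By Jensen's inequality,

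$$(1-\mu/K)^{2T}\le\big\|\mathbb E[P_T\mid Z]\big\|_F^2\le\mathbb E\big[\|P_T\|_F^2\mid Z\big].\tag{6}$$

If $\mu<1/9$, then $1-\mu/K\ge\big(1+\frac1{9K-1}\big)^{-1}\ge e^{-1/(8K)}$, so the left side of (6) is at least $e^{-T/(4K)}$. By (5) and Markov's inequality, this has probability at most $d\,e^{-T/(4K)}$. $\square$

### A.2 Proof of Lemma 3.1

Write $V=\Sigma_{\mathcal S}$ and $\xi=V^{-1/2}\sum_t\eta_t\phi_t$. The definition of $\hat\theta$ gives

$$V^{1/2}(\hat\theta-\theta^\star)=\xi-\lambda V^{-1/2}\theta^\star.$$

The last term has norm at most $\rho$, because $V\succeq\lambda I$. The noise variables are independent and $\sum_t\phi_t\phi_t^\top\preceq V$, so every $u\in\mathbb R^d$ satisfies

$$\mathbb Ee^{u^\top\xi}\le\exp\Big(\tfrac12\sum_t(u^\top V^{-1/2}\phi_t)^2\Big)\le e^{\|u\|^2/2}.\tag{7}$$

Let $u_{x,a}$ be the unit vector in the direction of $V^{-1/2}\phi(x,a)$. We claim that $\max_{x,a}|u_{x,a}^\top\xi|\le\sigma$ with probability at least $1-\delta/2$. There are two cases.

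- Suppose $\sigma^2=2\log(4N/\delta)$. Apply (7) to the $2N$ vectors $\pm\sigma u_{x,a}$. By Markov's inequality and a union bound, the failure probability is at most $2Ne^{-\sigma^2/2}=\delta/2$.
- Suppose $\sigma^2=2d+4\log(2/\delta)$. For an independent standard Gaussian vector $z\in\mathbb R^d$, (7) gives
$$\mathbb Ee^{\|\xi\|^2/4}=\mathbb Ee^{z^\top\xi/\sqrt2}\le\mathbb Ee^{\|z\|^2/4}=2^{d/2}\le e^{d/2}.$$
By Markov's inequality, $\mathbb P\{\|\xi\|>\sigma\}\le e^{d/2-\sigma^2/4}=\delta/2$.

On the event in the claim, every pair $(x,a)$ satisfies

$$|\phi(x,a)^\top(\hat\theta-\theta^\star)|=\|\phi(x,a)\|_{V^{-1}}\,\big|u_{x,a}^\top V^{1/2}(\hat\theta-\theta^\star)\big|\le(\sigma+\rho)\|\phi(x,a)\|_{V^{-1}}.$$

In each context, choosing the action with the highest estimated reward loses at most twice the largest estimation error. Averaging over $x\sim p$ and applying Cauchy–Schwarz,

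$$R(\hat\pi)\le2(\sigma+\rho)\,\mathbb E_{x\sim p}\max_a\|\phi(x,a)\|_{V^{-1}}\le2(\sigma+\rho)\sqrt{\Gamma(\mathcal S)}.\qquad\square$$

### A.3 Proof of Lemma 4.1

(i) Let $q^\star$ maximize the continuous function $q\mapsto\log\det\Sigma_q$ on $\Delta$. Its derivative at $q^\star$ toward the vertex $(x,a)$ is $\operatorname{tr}(\Sigma_{q^\star}^{-1}H_{x,a})-d$, which must be nonpositive. Hence

$$\|\phi(x,a)\|^2_{\Sigma_{q^\star}^{-1}}\le\operatorname{tr}(\Sigma_{q^\star}^{-1}H_{x,a})\le d$$

for every pair, and $\mathcal C_{\mathcal B}\le f(q^\star)\le g(q^\star)\le d$.

(ii) If $u,v\in\Delta$ and $u\ge v/2$, then $\Sigma_u\succeq\Sigma_v/2$. By (1), $f(u)\le2f(v)$ and $g(u)\le2g(v)$. In particular, $g(w)\le2g(q)\le4d$. If $w^\star$ minimizes $f$, then $(q+w^\star)/2$ is feasible in Line 2, so

$$f(w)\le2f\big((q+w^\star)/2\big)\le4f(w^\star)=4\mathcal C_{\mathcal B}.$$

(iii) We count arithmetic operations and use the following guarantee for the ellipsoid method (Bubeck, 2015, Theorem 2.4). Suppose a convex body in $\mathbb R^n$ lies in the unit ball and contains a ball of radius $r$. Let $h$ be a convex function on it with $|h|\le B$, and let $0<\epsilon\le B$. Given separation, value and subgradient oracles, the method finds a feasible point within $\epsilon$ of the minimum in $O(n^2\log(2B/(r\epsilon)))$ iterations, each of polynomial cost.

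By (i), it suffices to minimize first $g(v)$ and then $f((q+v)/2)$ over $v\in\Delta$, each within a factor of two. Both functions are convex by (1). Their values and subgradients are computable in polynomial time, because the maximizer in (1) is given by a linear system. The case $N=1$ is trivial. Otherwise, dropping one coordinate identifies $\Delta$ with an explicit polytope in the unit ball of $\mathbb R^{N-1}$ that contains a ball of radius $1/(2N)$.

Finally, every $u\in\Delta$ satisfies $\frac\lambda TI\preceq\Sigma_u\preceq(\frac\lambda T+L^2)I$. So the maximum $B$ of either objective is at most $\kappa=1+TL^2/\lambda$ times its minimum. Taking $\epsilon=B/\kappa$ gives a factor of two in $O(N^2\log(2N\kappa))$ iterations. $\square$

### A.4 Proof of Lemma 5.2

If action 1 occurs $n$ times in $\mathcal S$, then $\sum_tr_t\phi_t=(T,n/2)$. As $\lambda\to\infty$, we have $\lambda\Sigma_{\mathcal S}^{-1}\to I$, and so

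$$\lambda\big(\phi(x,1)-\phi(x,2)\big)^\top\hat\theta\ \longrightarrow\ T+n/2>0.$$

There are finitely many values of $n$. Thus, for large $\lambda$, every dataset leads to action 1, and the regret is $1/2$.

Since $\Sigma_w\succeq(\lambda/T)I$ and both features have squared norm at most 5, we have $\mathcal C_{\mathcal B_0}/T\le5/\lambda$. This gives $\rho\sqrt{\mathcal C_{\mathcal B_0}/T}\le\sqrt5\,\|\theta^\star\|=\sqrt{65}/2<9/2$. The first entry of (2) bounds $\beta$ independently of $\lambda$, so $\beta\mathcal C_{\mathcal B_0}/T\to0$. $\square$
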